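# Limits of Hunter-Type Bounds with Integer and Fractional Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider upper bounds for the probability of the union of $n$ events in which a weighted sum of pair probabilities, called the correction, is subtracted from the sum of the individual probabilities. Hunter's bound and its explicit generalizations by Prékopa, Vizvári, Regős and Gao are of this form, with integer weights. We study how much of the best correction is lost when the weights are restricted. If they must be multiples of $1/q$, where $2\le q\le\sqrt n$, then the worst-case loss factor is $(n/q^2)^{1/3}$, up to a power of $\log n$. For integer weights the worst-case loss is larger: it is at least $\sqrt n$, up to a power of $\log n$. Its exact order remains open. If all positive weights equal 1 but the negative ones may be real, then at least a quarter of the best correction is always retained.

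## 1 Introduction

Upper bounds for the probability that at least one of the events $A_1,\dots,A_n$ occurs are needed in reliability theory, statistics and stochastic programming. Often we know only the probabilities $p_i=P(A_i)$ and $p_{ij}=P(A_i\cap A_j)$. Let $S_1=\sum_i p_i$ and $S_2=\sum_{i<j}p_{ij}$. The classical bound of Hunter (1976) and Worsley (1982) is

$$P(A_1\cup\dots\cup A_n)\le S_1-\tau(p),$$

where $\tau(p)$ is the largest weight of a spanning tree on $V=\{1,\dots,n\}$ with edge weights $p_{ij}$.

A *weighting* is a real symmetric matrix $w$ with zero diagonal. Introduce the notations

$$w(S)=\sum_{i,j\in S,\ i<j}w_{ij},\qquad w\cdot p=\sum_{i<j}w_{ij}p_{ij}.$$

Prékopa, Vizvári, Regős and Gao (2001, Lemma 7.1) observed that the inequality

$$P(A_1\cup\dots\cup A_n)\le S_1-w\cdot p \tag{1}$$

holds for all systems of events exactly when

$$w(S)\le |S|-1\quad\text{for all nonempty }S\subset V. \tag{2}$$

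We call such a weighting *admissible*, and we call $w\cdot p$ its *correction*. They singled out the *graph structures*, which are the admissible weightings whose positive entries all equal 1. Their explicit improvements on Hunter's bound use $K_{2,n-2}$ with an extra edge of weight $3-n$, or a connected graph having one circuit, with a chord of weight $-1$. Further graph-based bounds were given by Vizvári (2007) and Veneziani (2008).

The purpose of this paper is to find how far such constructions can be taken. For nonnegative data $p=(p_{ij})$, not all zero, let $\sigma(p)$ be the optimum value of the linear program

$$\max\ w\cdot p\quad\text{subject to (2)}. \tag{3}$$

For a positive integer $q$, let $\sigma_q(p)$ be the supremum when all $w_{ij}$ are required to be multiples of $1/q$. The magnitudes of the weights are not restricted. We have

$$\tau(p)\le\sigma_1(p)\le\sigma_q(p)\le\sigma(p)\le S_2\le\frac n2\,\tau(p). \tag{4}$$

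The last inequality holds because a uniformly random spanning tree contains each edge with probability $2/n$. The worst-case loss factor is

$$\Gamma_q(n)=\sup_p\frac{\sigma(p)}{\sigma_q(p)}.$$

We prove that there is an absolute constant $C$ such that, for all large $n$,

$$\frac{(n/q^2)^{1/3}}{(\log n)^C}\le\Gamma_q(n)\le C\,(n/q^2)^{1/3}\qquad(2\le q\le\sqrt n), \tag{5}$$

$$\Gamma_1(n)\ge\frac{\sqrt n}{C(\log n)^8}. \tag{6}$$

Thus half-integers lose a factor of $n^{1/3+o(1)}$ in the worst case, and integers lose polynomially more. In contrast, graph structures with real negative weights never lose more than a factor of 4.

The sharp bound for the union is the optimum value of the Boolean linear program, see Hailperin (1965). Polynomially computable bounds were studied by Boros, Scozzari, Tardella and Veneziani (2014) and by Boros and Lee (2021). Kaski, Mannila and Mohapatra (2026) proved that computing the sharp bound is NP-hard, by way of problem (3). For 0,1 data, $\sigma(p)$ is the cost of a fractional clique decomposition, and Balogh, He, Krueger, Nguyen and Wigal (2024) showed that it is at most $\lfloor n^2/4\rfloor$. These results do not concern the arithmetic of the weights, and we know of no earlier estimate of the order of $\Gamma_q(n)$ beyond (4).

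Our examples use the principle that a discrete matrix which is nearly positive semidefinite must have a simple structure. Versions of it for the maximum cut problem are due to Balla, Hambardzumyan and Tomon (2025) and Jin, Milojević, Tomon and Zhang (2025). We prove the version we need directly from (2).

In Section 2 we relate problem (3) to systems of events. In Section 3 we construct good restricted weightings. Section 4 contains a decomposition of admissible weightings. It is used in Sections 5 and 6 to prove the lower bounds in (5) and (6). In Section 7 we present conclusions.

## 2 Connection Between Corrections and Probability Bounds

The ratio $\sigma(p)/\sigma_q(p)$ does not change when $p$ is scaled. The next lemma shows that any data can be scaled to come from events for which the correction is a large part of the bound.

**Lemma 2.1** *For all nonnegative, nonzero data $p$ there are $\lambda>0$ and events with $P(A_i\cap A_j)=\lambda p_{ij}$, $S_1=1$, and*

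$$P(A_1\cup\dots\cup A_n)=1-\lambda\sigma(p)\le1/2.$$

**Proof** The dual of (3) minimizes $\sum_S(|S|-1)x_S$ subject to $x\ge0$ and $\sum_{S\ni i,j}x_S=p_{ij}$, where $S$ runs over the sets with $|S|\ge2$. Take an optimal $x$ and let $1/\lambda=\sum_S|S|x_S$. Assign probability $\lambda x_S$ to the outcome that exactly the events with indices in $S$ occur. Assign the remaining probability to the outcome that none occurs. □

**Remark.** One may also consider valid bounds $\sum_i y_ip_i-w\cdot p$, where necessarily $y_i\ge1$. If $p_i\ge\sum_{j\ne i}p_{ij}$ for all $i$, these give nothing more. Indeed, lowering $y_i$ and all $w_{ij}$, $j\neq i$, by $y_i-1$ preserves validity and does not increase the bound. This exchange is taken from Kaski, Mannila and Mohapatra (2026). It also preserves a common denominator $q$. Any data, suitably scaled, can be realized by such events, so our lower bounds on the loss apply to this wider class too.

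From now on $n$ is large and $\ell=\log n$. The letters $c,C,C_1,C_2$ designate positive absolute constants, and $c,C$ may change from line to line. "With high probability" means with probability tending to 1.

For matrices, $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. We write $\|X\|_1$ for the sum of the absolute values of the entries. The operator, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. Column $j$ is $X_j$, and $|\cdot|$ is the Euclidean norm. The submatrix $X_{AB}$ is padded with zeros when convenient.

We use Bernstein's inequalities for bounded and for subexponential variables, and the following two facts.

**(F1)** Let an $m\times k$ matrix have independent centered entries that are bounded by 1 or standard normal. Then its operator norm is at most $C(\sqrt m+\sqrt k+t)$ with probability at least $1-4e^{-t^2}$. The same holds for symmetric matrices with such entries on and above the diagonal (Vershynin (2018), Section 4.4).

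**(F2)** If $F$ is 1-Lipschitz, $F(0)=0$, and the $\varepsilon_i$ are independent random signs, then for any bounded set of vectors $x$,

$$E\sup_x\Big|\sum_i\varepsilon_iF(x_i)\Big|\le2E\sup_x\Big|\sum_i\varepsilon_ix_i\Big|$$

(Ledoux and Talagrand (1991), Theorem 4.12).

## 3 Bounds Based on Graph Structures and on Rounded Weights

Both constructions in this section add a scaled optimal weighting to a randomly placed fixed structure. The fixed structures come from hypermetric inequalities, see Deza and Laurent (1997). The random placement follows the averaging argument in Lemma 8.1 of Prékopa et al. (2001).

For signs $s_i=\pm1$, the weighting $w_{ij}=-s_is_j$ is admissible, because

$$w(S)=\frac12\Big(|S|-\Big(\sum_{i\in S}s_i\Big)^2\Big)\le\frac{|S|}2. \tag{7}$$

**Theorem 3.1** *For all nonnegative data $p$, some graph structure has correction at least $\sigma(p)/4$.*

**Proof** Let $w$ be optimal in (3) and choose independent random signs $s_i$. Put $v_{ij}=1$ if $s_i\ne s_j$, and $v_{ij}=-1+w_{ij}/2$ otherwise. The latter entries are negative, as $w_{ij}\le1$.

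If $S$ contains only one sign, then $v(S)\le0$. Otherwise apply (7) to $S$ and (2) to its two parts. We obtain

$$v(S)\le|S|/2+(|S|-2)/2=|S|-1.$$

Thus $v$ is a graph structure. Since $Ev=w/4$, the statement follows. □

**Theorem 3.2** *If $2\le q\le\sqrt n$, then $\Gamma_q(n)\le C(n/q^2)^{1/3}$.*

**Proof** Let $w$ be optimal in (3). For a large constant $C_1$, put

$$k=\lfloor q/2\rfloor,\qquad D=\lceil C_1(n/q^2)^{1/3}\rceil,\qquad h=\lfloor n/(D+1)\rfloor.$$

Choose uniformly at random disjoint sets $H,U_1,\dots,U_D\subset V$, each of size $h$.

For pairs in $H$, round $kDw_{ij}/2$ to an adjacent integer $e_{ij}$, independently and without bias. We have $qD\ge C_1^{3/2}\sqrt h$ and $k\ge q/3$. By (F1), the matrix of rounding errors has operator norm at most $kD/2$ with probability at least $1-e^{-h}$. Call this outcome a success. In case of success, every $S\subset H$ with $|S|\ge2$ satisfies

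$$e(S)\le\frac{kD}2(|S|-1)+\frac{kD}4|S|\le kD(|S|-1).$$

Define the integer weighting

$$v_{ij}=\begin{cases}k&\text{between $H$ and each $U_l$},\\-k&\text{inside each $U_l$},\\-kD+e_{ij}&\text{inside $H$},\\0&\text{otherwise}.\end{cases}$$

Given a nonempty $S$, let $a=|S\cap H|$ and $f_l=|S\cap U_l|$. If $a=0$, then $v(S)\le0$. If $a\ge1$, then in case of success

$$\begin{aligned}v(S)&\le k\sum_{l=1}^D\left(af_l-\binom{f_l}2-\binom a2+a-1\right)\\&=k\sum_{l=1}^D\left(2f_l-\frac{(a-f_l-1)(a-f_l-2)}2\right)\le2k(|S|-1).\end{aligned}$$

Hence $v/q$ is admissible.

Without the terms $e_{ij}$, the entries of $v$ have sum $kDh\ge0$ over all pairs. By symmetry this part has nonnegative expected correction. Therefore

$$E(v\cdot p)\ge\frac{kD}2\cdot\frac{h(h-1)}{n(n-1)}\,\sigma(p)\ge\frac{ck}D\,\sigma(p).$$

We always have $v_{ij}\le k$. By (4), the failures contribute at most $e^{-h}kn\sigma(p)/2$ to this expectation, which is negligible since $h\ge cn^{2/3}$. So some success gives $(v/q)\cdot p\ge c\sigma(p)/D$. □

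## 4 A Decomposition of Admissible Weightings

Let $w$ be admissible on $N\le n$ nodes. It is convenient to work with $u=-w$. Define $b=b(u)$ by

$$Nb=\mathbf1^Tu\mathbf1+4N.$$

By (2), $b\ge2$ and $u_{ij}\ge-1$. Also,

$$x^Tux+2\,\mathbf1^Tx\ge0\qquad(x\in[0,1]^N), \tag{8}$$

since the left-hand side is multilinear and is nonnegative at the vertices of the cube. Adding (8) for $x=(\mathbf1\pm y)/2$ gives

$$y^Tuy\ge-Nb\qquad(y\in[-1,1]^N). \tag{9}$$

We call $u$ *moderate* if $Nb\le n^3$. In that case $\|u\|_1\le2n^3$.

Both of our examples have the form $p_{ij}=K+M_{ij}$, where $M$ is symmetric with zero diagonal and $|M_{ij}|\le K/2$. For such data and $N=n$,

$$2\,w\cdot p=4Kn-Knb-\langle u,M\rangle. \tag{10}$$

Moreover, $-2\,w\cdot p\ge(K/2)\mathbf1^Tu\mathbf1-Kn^2$. Thus only moderate $u$ can give a positive correction. By (10), our task will be to bound $\langle u,M\rangle$ from below in terms of $nb$.

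**Lemma 4.1** *Let $u$ be moderate. Let $z$ be an $N\times N$ matrix with $|z_{ij}|\le1$ and $|z_j|^2\le k$ for all $i,j$. If $\gamma,s>0$ satisfy*

$$\gamma\le\frac1{100\ell},\qquad n^{-10}\le\frac s\gamma\le\frac12,\qquad\gamma sk\le\frac1{100\ell},$$

*then*

$$\langle u,z\rangle\le\frac{4Nb}\gamma+\frac{9N}s+\frac s2\langle u,z^Tz\rangle. \tag{11}$$

**Proof** Let $\theta=s/\gamma$. Let $\xi$ have independent 0,1 components with mean $\theta$, and put

$$\zeta=\xi-\theta\mathbf1,\qquad X=\xi+\theta(\mathbf1-\gamma z^T\zeta)=2\theta\mathbf1+(I-sz^T)\zeta.$$

By Bernstein's inequality,

$$P\big(|(z^T\zeta)_j|>1/\gamma\big)\le2\exp\left(-\frac1{2\gamma^2\theta k+2\gamma/3}\right)\le2n^{-37}.$$

If none of these events occurs, then $X\in[0,2]^N$. In that case (8), applied to $X/2$, shows that $\Psi=X^TuX+4\,\mathbf1^TX$ is nonnegative. In all cases $|\Psi|\le3n^5$. Hence $E\Psi\ge-n^{-30}\ge-\theta$.

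Since $u$ has zero diagonal, direct calculation gives

$$E\Psi=4\theta^2\mathbf1^Tu\mathbf1+8\theta N+\theta(1-\theta)\big(-2s\langle u,z\rangle+s^2\langle u,z^Tz\rangle\big).$$

Using $\mathbf1^Tu\mathbf1\le Nb$ and dividing by $2s\theta(1-\theta)\ge s\theta$, we obtain (11). □

**Lemma 4.2** *Every moderate $u$ can be written as $u=E+R+L$, where*

$$\|E\|_1+\sqrt b\sum_j|R_j|+b\|L\|_*\le1400\,\ell Nb. \tag{12}$$

**Proof** Let $\mathcal Z$ be the set of matrices with $|z_{ij}|\le1$, $|z_j|^2\le b$ and $\|z\|\le b$. If $z\in\mathcal Z$, then $z^Tz/b\in\mathcal Z$. Indeed, its entries are at most 1 in absolute value by the Cauchy–Schwarz inequality. Its columns have norm at most $\|z\|\,|z_j|/b\le\sqrt b$, and its operator norm is at most $b$.

Let $m=\max_{z\in\mathcal Z}\langle u,z\rangle$. Apply (11) with $k=b$, $\gamma=1/(100\ell)$ and $s=\gamma/b$. We get $m\le1300\,\ell Nb+\gamma m/2$, so $m\le1400\,\ell Nb$.

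The set $\mathcal Z$ is the intersection of the unit balls of three norms. By duality, $m$ is the minimum over all decompositions of $u$ of the sum of the three dual norms. That sum is the left-hand side of (12). □

Denominators will enter through the following inequality for real numbers:

$$|x+y|\le2|x|+16q\,y^2\qquad\text{whenever }|x+y|\ge\frac1{4q}. \tag{13}$$

It is clear if $|x|\ge|y|$. Otherwise $|y|\ge1/(8q)$, and $|x+y|\le2|y|\le16qy^2$.

The last lemma of this section supplies good real weights for both examples.

**Lemma 4.3** *Let $p_{ij}=K+M_{ij}$ be as above, with $1\le K\le\sqrt n/\ell$. Assume that $\sum_{i<j}M_{ij}^2\ge n^2/4$ and*

$$|M(S)|\le C_2\sqrt\ell\,|S|^{3/2}+\frac{|S|^2}{100K}\qquad(S\subset V).$$

*Then $\sigma(p)\ge cn^2/(K\ell)$.*

**Proof** Put $D=25C_2^2\ell K$ and $w_{ij}=(M_{ij}-1/(8K))/D$ for $i\ne j$. If $|S|=m\ge2$, then $\binom m2\ge m^2/4$, and so

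$$Dw(S)\le C_2\sqrt\ell\,m^{3/2}-\frac{m^2}{50K}\le\frac{Dm}2\le D(m-1).$$

Thus $w$ is admissible. Finally,

$$D\,w\cdot p\ge\sum_{i<j}M_{ij}^2-K|M(V)|-\frac{n^2}{16}\ge\frac{n^2}8.\qquad\square$$

## 5 An Example for Weights with a Given Denominator

**Theorem 5.1** *If $1\le q\le\sqrt n$, then $\Gamma_q(n)\ge(n/q^2)^{1/3}/\ell^C$.*

In this section $X\lesssim Y$ means $X\le C\ell^CY$. Let $\kappa=\ell^a$, where $a$ is an absolute constant. The finitely many factors hidden by $\lesssim$ below do not depend on $a$. We choose $a$ so that $\kappa$ exceeds $\ell^2$ times each of them.

Let $\varphi=(n/q^2)^{1/3}$. Since $\Gamma_q(n)\ge1$, we may assume $\varphi\ge\kappa^{10}$. Define

$$r=\lceil(nq)^{2/3}\rceil,\qquad\rho=\sqrt r,\qquad K=\frac\rho\kappa,\qquad T=\frac\rho{q\kappa^3}.$$

Then $r\le2n/\varphi$, $T\ge1$ and $n/T\le r\kappa^3$.

Let $G$ be an $n\times r$ standard normal matrix with rows $g_i$. Our data are

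$$p_{ij}=K+M_{ij},\qquad M_{ij}=\langle g_i,g_j\rangle/\rho\quad(i\ne j),\qquad M_{ii}=0.$$

Let $G_S$ be $G$ with the rows outside $S$ replaced by zeros. We use (F1), Bernstein's inequality for a chi-square variable, and a union bound over the at most $n^m$ sets of each size $m$. With high probability every nonempty $S\subset V$ satisfies

$$\|G_S\|^2\le C(r+|S|\ell),\qquad\left|\frac{|\sum_{i\in S}g_i|^2}{|S|}-r\right|\le C\big(\sqrt{r|S|\ell}+|S|\ell\big). \tag{14}$$

It follows that $|g_i|^2=(1+o(1))r$ and

$$|M(S)|\le C\big(\sqrt\ell\,|S|^{3/2}+|S|^2\ell/\rho\big).$$

In particular, $|M_{ij}|\le\ell$. Furthermore,

$$\|GG^T\|_F^2\ge(\operatorname{tr}GG^T)^2/r=(1+o(1))n^2r,$$

and the diagonal contributes only $O(nr^2)=o(n^2r)$. Thus Lemma 4.3 applies and gives

$$\sigma(p)\ge cn^2/\rho. \tag{15}$$

Now let $u$ be any moderate matrix on $V$ with entries in $\frac1q\mathbb Z$. We divide its nodes into two classes, without reference to $G$.

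First we use the Gaussian truncation argument of Charikar and Wirth (2004). Let $Z\succeq0$ have unit diagonal, and let $y$ be a centered normal vector with covariance $Z$. Then $y/\sqrt{100\ell}\in[-1,1]^n$, except with probability at most $2n^{-49}$. By the Cauchy–Schwarz inequality and $\|u\|_1\le2n^3$, the exceptional event contributes $o(1)$ to $E\,y^Tuy$. So (9) gives $\langle u,Z\rangle\ge-101\ell nb$. By semidefinite duality there is a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ with

$$u+\Lambda\succeq0,\qquad\operatorname{tr}\Lambda\le101\,\ell nb. \tag{16}$$

Here $\lambda_i\ge0$, as $u_{ii}=0$.

Next take $E,R,L$ from Lemma 4.2. By the singular value decomposition, $L_{ij}=\langle\alpha_i,\beta_j\rangle$ with $\sum_i|\alpha_i|^2=\sum_i|\beta_i|^2=\|L\|_*$. Define

$$d_i=\left\lceil1+\lambda_i/b+|R_i|/\sqrt b+|\alpha_i|^2+|\beta_i|^2\right\rceil,$$

and let $J=\{i:d_i\le T\}$ and $H=V\setminus J$. By (12) and (16),

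$$\sum_id_i\lesssim n,\qquad|H|\lesssim r\kappa^3. \tag{17}$$

**Lemma 5.2** *With high probability, every moderate $u$ with entries in $\frac1q\mathbb Z$ satisfies*

$$\langle u_{JJ},M\rangle\ge-Knb/4-n\rho\kappa.$$

**Proof** Fix a power of two $B\le2n^2$, and consider those $u$ for which $B/2<b\le B$. Write $v=u_{JJ}$. We have

$$\|L\|_*\lesssim n,\qquad\|E\|_1\lesssim nB,\qquad\|R_{JJ}\|_F^2\le T\sqrt b\sum_j|R_j|\lesssim TnB. \tag{18}$$

*STEP 1: A short code for $v$.* We use random projection, as in Arriaga and Vempala (2006). Take independent standard normal vectors $\omega_1,\omega_2,\dots$. For $i,j\in J$, average the products $\langle\alpha_i,\omega_k\rangle\langle\beta_j,\omega_k\rangle$ over $k\le\lceil Cq^2\ell d_id_j\rceil$.

Each product has mean $L_{ij}$ and subexponential norm $O(\sqrt{d_id_j})$. By Bernstein's inequality we can fix the $\omega_k$ so that all these averages are within $1/(8q)$ of their means. We can also require that the inner products listed next have absolute value at most $n$.

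The code of $u$ consists of the set $J$, the numbers $d_i$ for $i\in J$, and the numbers

$$\langle\alpha_i,\omega_k\rangle,\quad\langle\beta_i,\omega_k\rangle\qquad(i\in J,\ k\le\lceil Cq^2\ell Td_i\rceil),$$

rounded to multiples of $n^{-3}$. By (17),

$$\log(\text{number of codes})\lesssim q^2Tn=n\rho q/\kappa^3. \tag{19}$$

The code determines every $L_{ij}$, $i,j\in J$, to within $1/(4q)$. Round these estimates to the nearest multiples of $1/q$, and call the resulting matrix $\hat v$.

If $|v_{ij}-L_{ij}|<1/(4q)$, then $\hat v_{ij}=v_{ij}$. Otherwise $|v_{ij}-\hat v_{ij}|\le4|v_{ij}-L_{ij}|$. By (13) and (18),

$$\|v-\hat v\|_1\le8\|E\|_1+64q\|R_{JJ}\|_F^2\lesssim qTnB=KnB/\kappa^2. \tag{20}$$

Choose one representative $v$ for each code that occurs. This choice does not depend on $G$.

*STEP 2: A tail bound for a fixed $v$.* By (16), $v\succeq-TB\cdot I$ and $|v_{ij}|\le TB$. Also, $|L_{ij}|\le T$ on $J\times J$. Hence $Y=v-L_{JJ}=(E+R)_{JJ}$ has entries bounded by $2TB$. Distinguishing whether $|E_{ij}|\le|R_{ij}|$, we find

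$$Y_{ij}^2\le4R_{ij}^2+4TB|E_{ij}|.$$

Thus $\|Y\|_F^2\lesssim TnB^2$.

Put $t=1/(TB\kappa^2)$ and let $x_k$ be the eigenvalues of $2tv$. They are at least $-1/2$ and their sum is zero. Therefore

$$\log E\exp(-t\operatorname{tr}G^TvG)=\frac r2\sum_k\big(x_k-\log(1+x_k)\big)\le\frac r2\Phi,$$

where $\Phi=\sum_k\min(x_k^2,|x_k|)$.

Let $Z$ be obtained from $2tv$ by truncating its eigenvalues to $[-1,1]$. Then $\|Z\|\le1$, $\|Z\|_F^2\le\Phi$, and

$$\Phi=\langle2tv,Z\rangle\le2t\|L\|_*+2t\|Y\|_F\sqrt\Phi.$$

It follows that

$$\Phi\le4t\|L\|_*+4t^2\|Y\|_F^2\lesssim t(n+nB/\kappa^2).$$

The logarithm above is therefore at most $rt(n\kappa+nB/(20\kappa))$. Since $\operatorname{tr}G^TvG=\rho\langle v,M\rangle$, Markov's inequality yields

$$P\big(\langle v,M\rangle<-n\rho\kappa-KnB/10\big)\le\exp\left(-\frac{rtnB}{20\kappa}\right)=e^{-n\rho q/20}.$$

*STEP 3: All matrices at once.* By (19), with high probability the last event occurs for no representative and for none of the $O(\ell)$ values of $B$. By (20) and $|M_{ij}|\le\ell$, replacing a matrix by its representative changes $\langle v,M\rangle$ by at most $KnB/40$. As $B<2b$, the statement follows. □

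The entries that involve $H$ are handled without using their denominators. We write $x_+=\max(x,0)$.

**Lemma 5.3** *If (14) holds, then for both $X=H$ and $X=J$,*

$$-\langle u_{HX},M\rangle\le Knb/8+n\rho\kappa^7+\tfrac12\langle u_{XX},M\rangle_+. \tag{21}$$

**Proof** Let $z=-M_{HX}/\ell$ and $Q=u+\Lambda\succeq0$. We have

$$M_{HX}=G_HG_X^T/\rho-\Delta,$$

where $\Delta$ is diagonal with entries in $[0,2\rho]$. Thus

$$\langle u,z^Tz\rangle\le\|zQ^{1/2}\|_F^2\le\frac{2\|G_H\|^2}r\operatorname{tr}(G_X^TQG_X)+8r\operatorname{tr}\Lambda.$$

Here

$$\operatorname{tr}(G_X^TQG_X)\le\rho\langle u_{XX},M\rangle+2r\operatorname{tr}\Lambda,$$

and $\|G_H\|^2\lesssim r\kappa^3$ by (14) and (17). Consequently,

$$\langle u,z^Tz\rangle\lesssim\kappa^3\big(\rho\langle u_{XX},M\rangle_++rnb\big).$$

Apply Lemma 4.1 with $k=|H|$, $\gamma=\kappa^2/\rho$ and $s=1/(\rho\kappa^6)$. Its conditions hold because $s/\gamma=\kappa^{-8}$ and $\gamma sk\lesssim1/\kappa$. We obtain

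$$-\langle u_{HX},M\rangle\lesssim Knb/\kappa+n\rho\kappa^6+\kappa^{-3}\langle u_{XX},M\rangle_+,$$

which implies (21). □

**Proof of Theorem 5.1** Fix $G$ for which (14) and Lemma 5.2 hold. Taking $X=H$ in (21) gives

$$\langle u_{HH},M\rangle\ge-Knb/8-n\rho\kappa^7,$$

since the last term of (21) vanishes when $\langle u_{HH},M\rangle$ is negative. Taking $X=J$ and using Lemma 5.2 gives

$$\langle u_{JJ},M\rangle+2\langle u_{HJ},M\rangle\ge-Knb/2-3n\rho\kappa^7.$$

Hence $\langle u,M\rangle\ge-Knb-4n\rho\kappa^7$. By (10), $\sigma_q(p)\le4n\rho\kappa^7$. Together with (15), this yields

$$\frac{\sigma(p)}{\sigma_q(p)}\ge\frac{cn}{r\kappa^7}\ge\frac{c\varphi}{\kappa^7}.\qquad\square$$

Theorems 3.2 and 5.1 prove (5).

## 6 An Example for Integer Weights

An admissible integer weighting has an additional property: each edge of positive weight has weight 1, and such an edge can be contracted. This allows us to remove the nodes one by one.

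**Theorem 6.1** *Let $p_{ij}=K+M_{ij}$, where $K=\ell^4$ and the $M_{ij}$, $i<j$, are independent random signs. With high probability,*

$$\tau(p)\le2\ell^4n,\qquad cn^{3/2}\le\sigma_1(p)\le C\ell^3n^{3/2},\qquad\sigma(p)\ge cn^2/\ell^5.$$

*In particular, (6) holds.*

We first record the properties of $M$ that we need. By (F1) and a union bound, with high probability

$$\|M\|\le C\sqrt n,\qquad\|M_{SS}\|\le C\sqrt{|S|\ell}\quad(S\subset V). \tag{22}$$

Let $F$ be the continuous function that equals $k$ on $[k-1/4,k+1/4]$ for every integer $k$, and is linear on the intervals in between. It is odd and 2-Lipschitz. We apply it to matrices entrywise.

We use the contraction argument for the trace norm, as in Srebro and Shraibman (2005). Apply (F2) separately above and below the diagonal, and then use (F1) and the duality of the trace and operator norms. This gives

$$E\sup\big\{|\langle F(L),M\rangle|:\|L\|_*\le1400\,\ell n\big\}\le C\ell n^{3/2}.$$

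By Markov's inequality, the supremum is at most $\ell^2n^{3/2}$ with high probability. Changing the sign of a column of $L$ preserves its trace norm, and $F$ is odd. Hence

$$\sum_j|\langle F(L_j),M_j\rangle|\le\ell^2n^{3/2}\qquad\text{whenever }\|L\|_*\le1400\,\ell n. \tag{23}$$

**Lemma 6.2** *Assume (22) and (23). Let $u$ be a moderate integer matrix on a subset of $V$ with $N\ge2$ nodes, such that $-u$ is admissible. There is a matrix $u'$ of the same kind on $N-1$ of these nodes, with $(N-1)b(u')\le Nb(u)$ and*

$$\langle u,M\rangle\ge\langle u',M\rangle-C\ell^2\,\frac{Nb(u)+n^{3/2}}N.$$

**Proof** Put $\delta=\ell^2(b+n^{3/2}/N)$ and take $E,R,L$ from Lemma 4.2. There is a column $j$ for which each of

$$\|E_j\|_1,\qquad|R_j|,\qquad|L_j|^2,\qquad|\langle F(L_j),M_j\rangle|$$

is at most five times its average over the $N$ columns. Write $f=F(L_j)$. We use (12), (13) with $q=1$, (23), and $\|L\|_F\le\|L\|_*$. They give

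$$\|u_j-f\|_1\le C\ell^2b,\qquad|f|\le C\ell\sqrt n,\qquad|\langle u_j,M_j\rangle|\le C\delta. \tag{24}$$

If $\mathbf1^Tu_j\ge0$, delete node $j$. The quantity $Nb$ decreases, and $\langle u,M\rangle$ changes by at most $C\delta$. The statement follows in this case.

Suppose that $\mathbf1^Tu_j<0$. Let $A=\{t:u_{tj}=-1\}$ and $k=|A|$. All negative entries of $u_j$ equal $-1$, so $k\ge1$ and $\|u_j\|_1\le2k$. Define

$$\mu=\frac1k\sum_{t\in A}M_t.$$

Let $A'$ index $k$ entries of $u_j$ of largest absolute value. We estimate $\langle u_j,\mu\rangle$ separately outside $A'$ and on $A'$.

Outside $A'$, the entries of $u_j$ are bounded by 2, so this part of $u_j$ has norm at most $2\sqrt k$. By (22), $|\mu|\le C\sqrt{n/k}$. This part therefore contributes at most $C\sqrt n$.

On $A'$, the vector $\mu$ has norm at most $C\sqrt\ell$, by (22) with $S=A\cup A'$. Its entries are bounded by 1. By (24), this part contributes at most

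$$\|u_j-f\|_1+C\sqrt\ell\,|f|\le C\delta.$$

Thus $\langle u_j,\mu\rangle\le C\delta$, and some $t\in A$ satisfies $\langle u_j,M_t\rangle\le C\delta$.

Contract $j$ into $t$. That is, delete $j$ and put $u'_{it}=u'_{ti}=u_{it}+u_{ij}$ for $i\ne j,t$. Let $w=-u$ and $w'=-u'$. For sets $S$ of remaining nodes that contain $t$, we have

$$w'(S)=w(S\cup\{j\})-1\le|S|-1.$$

The other sets are unaffected, so $w'$ is admissible. The quantity $Nb$ decreases by 2. Finally,

$$\langle u,M\rangle=\langle u',M\rangle+2\langle u_j,M_j\rangle-2\langle u_j,M_t\rangle\ge\langle u',M\rangle-C\delta.\qquad\square$$

**Proof of Theorem 6.1** The estimate for $\tau(p)$ is immediate. The estimate for $\sigma(p)$ follows from (22) and Lemma 4.3.

Let $u$ be a moderate integer matrix on $V$, with $-u$ admissible. Apply Lemma 6.2 until one node remains. Since $\sum_{N\le n}1/N=O(\ell)$, we obtain

$$\langle u,M\rangle\ge-C\ell^3(nb+n^{3/2})\ge-Knb-C\ell^3n^{3/2}.$$

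By (10), $\sigma_1(p)\le C\ell^3n^{3/2}$.

For the lower estimate of $\sigma_1(p)$, split $V$ into two nearly equal parts $V'$ and $V''$. Fix signs $s_i$ on $V'$ whose sum has absolute value at most 1. For $j\in V''$, let $s_j$ be the sign opposite to that of $\sum_{i\in V'}M_{ij}s_i$, with ties decided by a fair coin.

The signs on $V''$ are independent and uniform. They are also independent of the entries of $M$ inside the two parts. So with high probability $(\sum_i s_i)^2\le n\ell$, and the pairs inside the parts contribute $O(n\ell)$ to $\sum_{i<j}M_{ij}s_is_j$. By the law of large numbers, the pairs between the parts contribute at most $-cn^{3/2}$. The weighting (7) therefore has correction at least $cn^{3/2}-O(Kn\ell)$. □

In terms of events, Theorem 6.1 and Lemma 2.1 give the following.

**Corollary 6.3** *For every large $n$ there are $n$ events with $S_1=1$ such that:*

*(i) some bound (1) with real weights equals the probability of their union, which is at most $1/2$;*

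*(ii) every valid bound (1) with integer weights is at least $1-C(\log n)^8/\sqrt n$.*

## 7 Conclusions

We have compared three ways of restricting the weights in generalizations of Hunter's bound.

Requiring the positive weights to equal 1 costs at most a factor of 4 in the correction, provided that the negative weights may be real. Requiring a common denominator $q$, with $2\le q\le\sqrt n$, costs $(n/q^2)^{1/3}$ in the worst case, up to logarithmic factors.

Requiring integers costs more. On the random data of Section 6, the best corrections from trees, integer weightings and real weightings have orders $n$, $n^{3/2}$ and $n^2$, respectively, up to logarithmic factors. Hence no enlargement of the known families of integer-weighted graphs can approach the optimum of (3) on all data.

The results are asymptotic. The constructions of Section 3 start from an optimal real weighting, so they do not give an efficient method for solving (3). We have not determined the order of $\Gamma_1(n)$, which lies between $n^{1/2-o(1)}$ and $n/2$, or the best constant in Theorem 3.1.
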